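\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathbb{Z}}
\newenvironment{proof}{\par\noindent Proof. }{\hfill$\Box$\par\medskip}

\begin{document}
\title{On a Short Proof of the Quasi-Isometry Characterization of Send-on-Delta Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}
\noindent
Send-on-delta (SOD) sampling of continuous signals on a compact interval is considered, with the uniform norm on the signals and a semi-norm on the event sequences.
Moser characterized by three conditions when SOD is a quasi-isometry or a coarse embedding.
This paper gives a short, self-contained proof based on a single division with remainder.
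Sufficiency is proved as stated for all semi-norms.
Necessity is proved as stated for all semi-norms that vanish on no non-empty sequence of positive events, and so for all norms.
Without this proviso the original statement is false.
It becomes true for every semi-norm when one of its conditions is imposed on long sequences only.

\section{Introduction}
This paper is concerned with the question of why threshold-based sampling singles out Weyl's discrepancy norm~\cite{Weyl}.

Send-on-delta (SOD) sampling records a signed event each time a signal has moved by a fixed threshold. All signals below the threshold have the same output, so distances can be preserved only coarsely. Moser and Natschl\"ager~\cite{MN14} showed that SOD is a quasi-isometry when event sequences are compared in the discrepancy norm. The main result of Moser~\cite[Corollary~6.1]{Moser18} describes all semi-norms with this property. Alternating sequences have to stay bounded, sequences of one sign have to grow linearly, and the effect of restricting a sequence and cancelling opposite events has to be controlled.

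The argument in~\cite{Moser18} has three parts. The quasi-isometry inequality for the discrepancy norm is imported from~\cite{MN14}. An event sequence is decomposed into alternating ones by a recursion over minimal intervals of maximal discrepancy \cite[Proposition~5.1]{Moser18}. Finally, cancellation gives a lower bound for the semi-norm of a single event sequence \cite[Theorem~5.2]{Moser18}.

Later work of Moser and Lunglmayr shortens the first part. They view integrate-and-fire as a quantizer and obtain quasi-isometry in the Alexiewicz norm from the triangle inequality \cite[Corollary~1]{ML23}; see also~\cite{ML24}, where running sums are quantized. Their counterpart of the second part is again recursive, and lowers the peaks of a walk case by case \cite[Theorem~2]{ML23}. We know of no other proof of the characterization itself.

We keep the quantization viewpoint of~\cite{ML23} and the cancellation idea of~\cite{Moser18}, and replace the recursion by one explicit formula, which splits a sequence into $k$ nearly equal integer parts. The formula is Hermite's identity applied to running sums, and such splittings are classical for totally unimodular systems~\cite{BT78}. The point is that it yields the upper bound for one choice of $k$ and the lower bound for another. The second choice also handles differences of event sequences and coarse embeddings, for which~\cite{Moser18} gives no separate argument.

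Two statements of~\cite{Moser18} need a correction. The necessity part of Corollary~6.1 fails for semi-norms that make SOD a quasi-isometry but vanish on a non-empty positive sequence. We prove the corollary as stated in every other case, together with a version valid for all semi-norms. Theorem~5.2 holds as a comparison of semi-norms on event sequences, but as a comparison of distances it needs a separation hypothesis. We prove both forms and give counterexamples to the unamended statements.

Section~\ref{s:motivation} explains the idea, and Section~\ref{s:notation} sets up the notation. Section~\ref{s:norms} compares semi-norms with the discrepancy norm. Section~\ref{s:iso} contains the main theorem and the counterexamples. No result from the literature is used without proof.

\section{Motivation}
\label{s:motivation}
Suppose that alternating sequences have semi-norm at most $a$. Divide a sequence $x$ of discrepancy $r$ into $k$ integer parts, each of which is $x/k$ up to a discrepancy of less than one.

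For $k=r$ every part is alternating, so $\|x\|\le ar$. For $k$ about $r/R$, with $R$ a large constant, the parts have discrepancy at least $R$ and differ from one another by alternating sequences. If discrepancy $R$ forces a semi-norm of at least $a+1$, then the $k$ nearly equal parts cannot cancel, and $\|x\|\ge k(a+1)-ka=k$. Thus a lower bound at one fixed scale gives a linear lower bound at all large scales.

\section{Notation and Prerequisites}
\label{s:notation}

\subsection{Distances}
A map $\Phi:(X,d_X)\to(Y,d_Y)$ of semi-metric spaces is a {\it coarse embedding} if
\[
\rho_1(d_X(p,q))\le d_Y(\Phi(p),\Phi(q))\le\rho_2(d_X(p,q))\qquad(p,q\in X)
\]
for non-decreasing $\rho_1,\rho_2:[0,\infty)\to[0,\infty)$ with $\rho_1(s)\to\infty$ as $s\to\infty$. It is a {\it quasi-isometry} if one can take $\rho_1(s)=\max\{0,s/L-B\}$ and $\rho_2(s)=Ls+B$ with $L\ge1$, $B\ge0$, and all points of $Y$ lie within a fixed distance of $\Phi(X)$. Two semi-metrics are {\it equivalent} if each is at most a constant multiple of the other.

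\subsection{Event Sequences and Discrepancy}
Fix $T\in(0,\infty)$. Let $\V$ be the vector space of finitely supported functions $x:[0,T]\to\mathbb{R}$ with $x(0)=0$, and let $\V_\Z$ consist of the integer-valued ones. The {\it event sequences} $\E\subset\V_\Z$ are those with values in $\{-1,0,1\}$, and $\#\eta$ is the size of the support of $\eta$. We write $\E_\pm$ for the event sequences whose signs alternate, including ${\bf 0}$, and $\E_+$ for the non-zero event sequences $\eta\ge0$. The set $\E-\E$ of differences contains $\E$, and its elements have values in $\{-2,\dots,2\}$.

The running sum $Sx(t)=\sum_{s\le t}x(s)$ is a linear bijection from $\V$ onto the right-continuous step functions that vanish at $0$. Sums of $x$ over intervals are precisely the increments of $Sx$. Hence the discrepancy norm is the range of the running sum (cf.~\cite{Moser12}),
\begin{equation}
\label{eq:range}
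\|x\|_D:=\max_{I}\Big|\sum_{t\in I}x(t)\Big|=\max Sx-\min Sx,
\end{equation}
where $I$ runs over the subintervals of $[0,T]$. In particular,
\begin{equation}
\label{eq:basic}
|x(t)|\le\|x\|_D,\qquad \|Sx\|_\infty\le\|x\|_D\le2\|Sx\|_\infty .
\end{equation}
For $x\in\V_\Z$ the number $\|x\|_D$ is an integer, and $\|x\|_D<2$ holds exactly when $x\in\E_\pm$. For $\eta\in\E_+$ we have $\|\eta\|_D=\#\eta$.

\subsection{Send-on-Delta Sampling}
The input space is $\F=\{f\in\mathcal{C}[0,T]: f(0)=0\}$ with the uniform norm. For a threshold $\vartheta>0$ put $t_0=0$ and
\[
t_{k+1}=\inf\{t\in(t_k,T]: |f(t)-f(t_k)|\ge\vartheta\}
\]
as long as this set is non-empty. The output $\Phi_\vartheta(f)$ equals $f(t_k)-f(t_{k-1})$ at $t_k$, $k\ge1$, and is zero elsewhere. Since $\Phi_\vartheta(f)=\vartheta\,\Phi_1(f/\vartheta)$ and all our distances are homogeneous, it suffices to study $\Phi:=\Phi_1$. The first part of the next lemma is the SOD form of the quantization bound in~\cite{ML23}.

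\begin{lemma}
\label{l:sod}
Every $f\in\F$ satisfies $\Phi(f)\in\E$ and $\|f-S\Phi(f)\|_\infty\le1$. Every $\eta\in\E$ equals $\Phi(f)$ for some $f\in\F$ with $\|f\|_\infty=\|S\eta\|_\infty$.
\end{lemma}
\begin{proof}
By uniform continuity there are finitely many sampling times, and by continuity $|f(t_k)-f(t_{k-1})|=1$. If $t_k$ is the last sampling time not exceeding $t$, then $S\Phi(f)(t)=f(t_k)$ by telescoping, and $|f(t)-f(t_k)|<1$. Given $\eta$, let $f$ interpolate $S\eta$ linearly between $0$ and the successive event times, and keep $f$ constant afterwards. This $f$ has the required properties.
\end{proof}

\section{Characterization of Discrepancy-Type Semi-Norms}
\label{s:norms}
From now on $\|.\|$ is a semi-norm on $\V$ and $d(\eta_1,\eta_2)=\|\eta_1-\eta_2\|$. We start with the splitting.

\begin{lemma}
\label{l:split}
For every $x\in\V_\Z$ and every integer $k\ge1$ there are $y_0,\dots,y_{k-1}\in\V_\Z$ with
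\[
x=y_0+\dots+y_{k-1}\qquad\text{and}\qquad\|y_j-x/k\|_D<1\quad\text{for all } j.
\]
\end{lemma}
\begin{proof}
Define $y_j$ by
\[
Sy_j=\Big\lfloor\frac{Sx+j}{k}\Big\rfloor,\qquad j=0,\dots,k-1.
\]
The right side is an integer-valued right-continuous step function vanishing at $0$, so $y_j\in\V_\Z$. If $Sx(t)=qk+s$ with $0\le s<k$, then $s$ of the numbers $Sy_j(t)$ equal $q+1$ and the others equal $q$. Hence $\sum_jy_j=x$. The step function $Sy_j-Sx/k$ has its values in $(j/k-1,\,j/k]$, so (\ref{eq:range}) gives the estimate.
\end{proof}

Consider the following two conditions.
\begin{itemize}
\item[(A)] $\sup_{\eta\in\E_\pm}\|\eta\|<\infty$.
\item[(G)] For every $M$ there is an $R$ such that $\|\eta\|\ge M$ for all $\eta\in\E$ with $\|\eta\|_D\ge R$.
\end{itemize}

\begin{proposition}
\label{p:bounds}
If (A) and (G) hold, there are integers $a,R\ge1$ such that
\begin{equation}
\label{eq:bounds}
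\frac1R\|x\|_D-2\le\|x\|\le a\|x\|_D\qquad\text{for all }x\in\E-\E .
\end{equation}
\end{proposition}
\begin{proof}
Choose $a$ to bound $\|.\|$ on $\E_\pm$, and choose $R$ according to (G) for $M=a+1$. Let $x\in\E-\E$ and $r=\|x\|_D$. We may assume $r\ge1$.

For the upper bound, apply Lemma~\ref{l:split} with $k=r$. Then $\|y_j\|_D<2$, so all $y_j$ are alternating and $\|x\|\le ar$.

For the lower bound, put $k=\lfloor r/R\rfloor$. If $k\le1$, then $r/R-2<0$ and there is nothing to prove. Otherwise apply Lemma~\ref{l:split} with this $k$. We have $|y_0(t)|<|x(t)|/k+1\le2$ and $\|y_0\|_D>r/k-1\ge R-1$. By integrality $y_0\in\E$ and $\|y_0\|_D\ge R$, so $\|y_0\|\ge a+1$. Also $\|y_j-y_0\|_D<2$, so $\|y_j-y_0\|\le a$. Therefore
\[
\|x\|=\Big\|ky_0+\sum_{j=0}^{k-1}(y_j-y_0)\Big\|\ge k(a+1)-ka=k>\frac rR-1 .
\]
\end{proof}

Next we turn to the remaining conditions of~\cite{Moser18}. The transcription operator $T_{(+-)}$ erases pairs of consecutive events with signs $(+,-)$, and $T_{(-+)}$ erases pairs with signs $(-,+)$. It does not matter below whether an application erases one such pair or all that are present. A {\it transcript} of $\eta\in\E$ is a sequence
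\[
T_{(-+)}^n\big(T_{(+-)}^m(\eta|_I)\big),\qquad m,n\ge0,
\]
where $I$ is an interval and $\eta|_I=\eta\cdot1_I$. For a function $\rho:[0,\infty)\to[0,\infty)$ we consider the following conditions.
\begin{itemize}
\item[(C$_\rho$)] $\|\eta'\|\le\rho(\|\eta\|)$ for all $\eta\in\E$ and all transcripts $\eta'$ of $\eta$.
\item[(P)] There is a $\gamma>0$ with $\|\eta\|\ge\gamma\,\#\eta$ for all $\eta\in\E_+$.
\item[(P$_\infty$)] There are $\gamma>0$ and $n_0\ge1$ with $\|\eta\|\ge\gamma\,\#\eta$ for all $\eta\in\E_+$ with $\#\eta\ge n_0$.
\end{itemize}
The three conditions of~\cite{Moser18} are (A), (P) and (C$_\rho$). There the initial time is counted along with the events, which affects only the value of $\gamma$. Condition (P) is the case $n_0=1$ of (P$_\infty$). The following observation is the cancellation step of~\cite{Moser18}.

\begin{lemma}
\label{l:cancel}
Every transcript $\eta'$ of $\eta\in\E$ satisfies $\|\eta'\|_D\le\|\eta\|_D$. Some transcript consists of exactly $\|\eta\|_D$ events, all of the same sign. Consequently, (P$_\infty$) and (C$_\rho$) imply
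\begin{equation}
\label{eq:cancel}
\gamma\|\eta\|_D\le\rho(\|\eta\|)\qquad\text{for all }\eta\in\E\text{ with }\|\eta\|_D\ge n_0 .
\end{equation}
\end{lemma}
\begin{proof}
Restriction to an interval does not increase $\|.\|_D$. Erasing consecutive opposite events at $s<t$ changes the running sum only on $[s,t)$, where it now keeps the value it had just before $s$. So its range does not grow, and the total sum is unchanged.

Now choose $I$ attaining the maximum in (\ref{eq:range}), and take $m=n=\#\eta$. After $T_{(+-)}^m$ the signs read $-\dots-+\dots+$, and after $T_{(-+)}^n$ only one sign is left. The total sum is still $\pm\|\eta\|_D$, so $\|\eta\|_D$ events remain. Applying (P$_\infty$) to this transcript or to its negative gives (\ref{eq:cancel}).
\end{proof}

This already gives \cite[Theorem~5.2]{Moser18}, in the following precise form.

\begin{theorem}
\label{t:equiv}
A semi-norm satisfies (A), (P) and (C$_\rho$) with $\rho(s)=cs$ for some $c>0$ if and only if there are $A_1,A_2>0$ with
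\begin{equation}
\label{eq:equiv}
A_1\|\eta\|_D\le\|\eta\|\le A_2\|\eta\|_D\qquad\text{for all }\eta\in\E .
\end{equation}
The distance $d$ is equivalent to the discrepancy distance on $\E$ if and only if these conditions hold and, in addition, $\varepsilon:=\inf_{\eta_1\ne\eta_2}d(\eta_1,\eta_2)>0$.
\end{theorem}
\begin{proof}
Assume the three conditions. Then (\ref{eq:cancel}) with $n_0=1$ is the left half of (\ref{eq:equiv}). It implies (G), so Proposition~\ref{p:bounds} gives the right half. Conversely, (\ref{eq:equiv}) gives (A) and (P) at once, and (C$_\rho$) with $c=A_2/A_1$ by Lemma~\ref{l:cancel}.

If moreover $\varepsilon>0$, then (\ref{eq:bounds}) yields $\|x\|/a\le\|x\|_D\le R(1+2/\varepsilon)\|x\|$ on $\E-\E$. Conversely, equivalence of the distances includes (\ref{eq:equiv}). It also forces $\varepsilon>0$, because distinct event sequences have discrepancy distance at least $1$.
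\end{proof}

\section{Characterization of SOD as Quasi-Isometry and Coarse Embedding}
\label{s:iso}
We can now prove the main result, which contains \cite[Corollary~6.1]{Moser18} in all cases in which that statement is true.

\begin{theorem}
\label{t:main}
Let $\vartheta>0$, $T\in(0,\infty)$, and let $\|.\|$ be a semi-norm on $\V$. For $\Phi_\vartheta:(\F,\|.\|_\infty)\to(\vartheta\E,d)$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Phi_\vartheta$ is a quasi-isometry.
\item[(b)] $\Phi_\vartheta$ is a coarse embedding.
\item[(c)] (A), (P$_\infty$) and (C$_\rho$) hold with $\rho(s)=cs+b$ for some $c,b>0$.
\item[(d)] (A), (P$_\infty$) and (C$_\rho$) hold with some non-decreasing $\rho$.
\item[(e)] (\ref{eq:bounds}) holds for some integers $a,R\ge1$.
\end{itemize}
If $\|\eta\|>0$ for all $\eta\in\E_+$, in particular if $\|.\|$ is a norm, then (P$_\infty$) may be replaced by (P) in (c) and (d).
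\end{theorem}
\begin{proof}
We may take $\vartheta=1$. The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are trivial.

(b)$\Rightarrow$(e). Given $\eta\in\E$, compare its preimage from Lemma~\ref{l:sod} with the zero signal. By (\ref{eq:basic}),
\[
\rho_1(\|\eta\|_D/2)\le\|\eta\|\le\rho_2(\|\eta\|_D).
\]
So (A) and (G) hold, and Proposition~\ref{p:bounds} applies.

(d)$\Rightarrow$(e). By (\ref{eq:cancel}), $\|\eta\|<M$ implies $\|\eta\|_D\le\max\{n_0,\rho(M)/\gamma\}$. So (G) holds, and Proposition~\ref{p:bounds} applies again.

(e)$\Rightarrow$(a). Let $x=\Phi(f)-\Phi(g)$ and $\delta=\|f-g\|_\infty$. Lemma~\ref{l:sod} and (\ref{eq:basic}) give $\delta-2\le\|x\|_D\le2\delta+4$. Hence $\delta/R-4\le\|x\|\le2a\delta+4a$. Moreover, $\Phi$ is onto.

(e)$\Rightarrow$(c). The upper bound in (\ref{eq:bounds}) gives (A). The lower bound gives (P$_\infty$) with $n_0=4R$ and $\gamma=1/(2R)$. By Lemma~\ref{l:cancel}, every transcript satisfies $\|\eta'\|\le a\|\eta\|_D\le aR(\|\eta\|+2)$.

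\medskip
For the last assertion we have to derive (P) from (e), assuming $\|\eta\|>0$ on $\E_+$. Put $k=3R+1$. By (e),
\begin{equation}
\label{eq:small}
x\in\E,\ \|x\|\le1\quad\Longrightarrow\quad\|x\|_D<k .
\end{equation}
We claim that only finitely many $\eta\in\E_+$ have $\|\eta\|\le1/(2k)$. Suppose there are infinitely many. By (\ref{eq:small}) their supports have fewer than $k$ points, and we extract a sunflower in the sense of Erd\H{o}s and Rado~\cite{ER60}. Take a maximal set $K$, possibly empty, that is contained in infinitely many of the supports. A point outside $K$ lies in only finitely many of the supports containing $K$. We can therefore choose $\eta_1,\dots,\eta_{2k}$ among our sequences, one after another, with supports $K\cup P_i$, where the $P_i$ are non-empty and disjoint from $K$ and from each other. Number them so that $\min P_1<\dots<\min P_{2k}$. In
\[
x=(\eta_1+\dots+\eta_k)-(\eta_{k+1}+\dots+\eta_{2k})
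\]
the events on $K$ cancel. Thus $x\in\E$, $\|x\|\le1$ and $Sx(\min P_k)\ge k$, which contradicts (\ref{eq:small}).

The claim shows that $\mu:=\inf_{\eta\in\E_+}\|\eta\|>0$. For $\eta\in\E_+$ we conclude that $\#\eta\le R(\|\eta\|+2)\le R(1+2/\mu)\|\eta\|$, which is (P).
\end{proof}

Since (P) implies (P$_\infty$), the original three conditions are sufficient for every semi-norm. Since (P) also implies $\|\eta\|>0$ on $\E_+$, the proviso for their necessity is the weakest possible.

\subsection{Examples}
The following examples show that the amendments to~\cite{Moser18} cannot be avoided. Fix $0<u<v\le T$. For $z\in\V_\Z$ with $z(u)=1$, consider the semi-norm
\[
\|x\|_z=\|x-x(u)z\|_D .
\]
It vanishes exactly on the multiples of $z$, and it differs from $\|x\|_D$ by at most $|x(u)|\,\|z\|_D$.

\subsubsection{Quasi-Isometry without (P)}
Let $z=1_{\{u\}}$. Then $\|x\|_D-2\le\|x\|_z\le2\|x\|_D$ on $\E-\E$, so SOD is a quasi-isometry by Theorem~\ref{t:main}. But $z\in\E_+$ and $\|z\|_z=0$, so (P) fails. Hence the necessity part of \cite[Corollary~6.1]{Moser18} does not hold for arbitrary semi-norms.

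\subsubsection{Equivalent Semi-Norms with Inequivalent Distances}
Let $z=1_{\{u\}}+2\cdot1_{\{v\}}$, so that $\|z\|_D=3$. A non-zero $\eta\in\E$ is not a multiple of $z$, so the integer $\|\eta\|_z$ is at least $1$. Hence $\|\eta\|_D\le\|\eta\|_z+3\le4\|\eta\|_z$, and also $\|\eta\|_z\le4\|\eta\|_D$. By Theorem~\ref{t:equiv} the three conditions hold with a linear $\rho$. Yet the distinct event sequences $1_{\{u\}}+1_{\{v\}}$ and $-1_{\{v\}}$ are at distance $\|z\|_z=0$. So the hypothesis $\varepsilon>0$ cannot be dropped from the second part of Theorem~\ref{t:equiv}.

\section{Conclusion}
We derived the characterization of SOD as a quasi-isometry from an explicit splitting of running sums, together with the elementary quantization and cancellation bounds. For distances induced by a semi-norm, the proof shows that SOD is a quasi-isometry as soon as it is a coarse embedding, and that this happens exactly when the semi-norm is comparable to Weyl's discrepancy in the sense of (\ref{eq:bounds}). The distinguished role of the discrepancy found in~\cite{Moser18} is thus confirmed, with the two amendments described above. Sampling schemes other than SOD were not considered here.

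\end{document}
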